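# Equilibria with Confirmation Bias in Cyber-Social Networks: A Computational Threshold and an Equivalence with Sparse Tarski Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how hard it is to compute an equilibrium in the confirmation-bias model of Mao, Bolouki and Akyol on directed networks, without their contraction condition. The answer changes when a normalized slope of the bias, called its strength, crosses one. For efficiently evaluable Lipschitz weight functions of strength at most one, an equilibrium with residual $\varepsilon$ can be found in time polynomial in the input size and $\log(1/\varepsilon)$. Under every fixed strength bound above one, the same problem is equivalent, by polynomial-time Turing reductions, to finding a Tarski fixed point of a monotone map whose coordinates each depend on at most logarithmically many coordinates. This holds with one news agency, at most two neighbors per individual, and staircase weight functions specified by six numbers in binary. For these networks, deciding global convergence to a unique equilibrium is coNP-hard. Even when such convergence is guaranteed, locating the limit within $1/3$ is at least as hard as solving mean-payoff games. For piecewise-linear weights whose pieces are listed explicitly, the least and greatest equilibria are computed exactly in polynomial time at every strength.

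## 1 INTRODUCTION

PEOPLE give more weight to news that agrees with what they already believe. Mao, Bolouki and Akyol [1] added this effect to the Friedkin–Johnsen model [2]. Their individuals trust one another with fixed weights, and trust a news agency less as its opinion moves away from their own. The model has since been used to study competing sources [3], network inference [4], and opinions on several topics [5].

The main prediction of the model is its equilibrium, and [1] seeks to compute that point exactly where possible. Under a contraction condition, it proves uniqueness and treats linear weight functions by searching through up to $3^{|\mathcal B|}$ sign patterns, where $\mathcal B$ is the set of individual–agency links. For nonlinear weight functions it gives upper and lower bounds. The recent extension [5] also relies on contraction, sign search and bounds. These results leave out the regime in which bias is strong enough to sustain several equilibria.

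We identify the computational problem that arises in this regime. Tarski's theorem [6] gives a fixed point of every monotone map of a finite grid. Etessami, Papadimitriou, Rubinstein and Yannakakis [7] showed that finding one captures equilibrium computation in supermodular games and is at least as hard as solving Condon's simple stochastic games [8]. To our knowledge, no polynomial-time algorithm is known for those games. Their monotone maps are *sparse*: each coordinate depends on only two coordinates.

A cyber-social network looks much more special than a sparse monotone map, because individuals interact only through linear averages. Our main result is that the two search problems are nevertheless equivalent. Table 1 summarizes the results.

Table 1
Equilibrium Computation on Directed Networks

| Weight functions | Strength | Result |
|---|---|---|
| Piecewise linear, pieces listed | any | Exact solution in polynomial time |
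| Lipschitz, efficiently evaluable | at most $1$ | Polynomial in the input size and $\log(1/\varepsilon)$ |
| Lipschitz and efficiently evaluable, or only staircases given in binary | at most $\kappa$, for any fixed $\kappa>1$ | Equivalent to the sparse Tarski problem |

The paper makes three contributions.

- The main result, Theorem 3, is the equivalence in the last row of Table 1. It also gives the sparse Tarski problem a complete problem whose input contains no circuit and needs no promise: solving a nonnegative linear system with rounding and clipping.
- Theorems 1 and 2 give the algorithms in the first two rows. For the linear weights of [1], at most $n+|\mathcal B|+1$ linear programs replace the exponential search, where $n$ is the number of individuals.
- For staircase weights, Corollaries 1 and 2 show that deciding global convergence is coNP-hard and that predicting a unique limit is at least as hard as solving mean-payoff games.

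The staircases in the hard instances have exponentially many steps. By Theorem 1, this is unavoidable unless the sparse Tarski problem has a polynomial-time algorithm.

Several earlier ideas enter the proofs. The closest is the simulation of monotone real gates by addition and unary monotone gates, due to Hrubeš and Pudlák [9]. Their circuits are acyclic and allow arbitrary unary gates. We use feedback and only explicit rounding gates. Our treatment of negation adapts Berkowitz's argument for slice functions [10], and the halving step in Theorem 3 comes from [7]. Equations with rounding also occur in response-time analysis, where least solutions are NP-hard to compute [11], and in the ARRIVAL problem [12]. Theorem 1 follows the tradition of piece-by-piece methods for resistor and financial networks [13]–[15]. Theorem 2 uses proximity scaling in the manner of [16].

Section 2 formulates the problems. Section 3 gives the algorithms, Section 4 proves the equivalence, and Section 5 applies it to convergence. Section 6 concludes.

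## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Notation and Terminology

Vector inequalities, floors and ceilings are taken entrywise, and $\|\cdot\|$ is the maximum norm. The vector of ones is $\mathbf 1$. A map is *monotone* if it preserves the entrywise order. We write $[E]$ for the indicator of a statement $E$, and
$$\operatorname{clip}(t;l,l')=\min\{l',\max\{l,t\}\}.$$
All numerical inputs are rational and written in binary.

The problem **SPARSE TARSKI** asks for a fixed point of a map
$$f:\{0,\dots,N\}^d\to\{0,\dots,N\}^d$$
that is promised to be monotone. Each $f_i$ is given by a Boolean circuit reading at most $D$ coordinates, where $2^D$ is at most the input length.

A *rounding system* is a system $u=F(u)$ in integer variables, with
$$F_i(u)=\operatorname{clip}\left(\left\lfloor\frac{(Au)_i+b_i}{q_i}\right\rfloor;\,l_i,\,l_i'\right).\tag{1}$$
All coefficients are integers, $A\ge0$, $q_i\ge1$, and $0\le l_i\le l_i'$. Each row of $A$ has one or two nonzero entries. The problem **ROUNDING** asks for a solution.

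### 2.2 Auxiliary Lemma

***Lemma 1 (Knaster–Tarski [6]).*** A monotone map $F$ from a nonempty compact real box, or a nonempty finite integer box, to itself has a least fixed point $\underline u$ and a greatest fixed point $\overline u$. If $v$ is in the box and $F(v)\le v$, then $\underline u\le v$. If $F(v)\ge v$, then $v\le\overline u$.

In particular, every rounding system has a solution.

### 2.3 Problem Formulation

There are $n$ individuals. Individual $i$ has innate opinion $s_i\in[0,1]$ and gives weight $w_{ij}\ge0$ to individual $j$. Agency $k$ has opinion $y_k\in[0,1]$. The dynamics of [1] is
$$x_i(t+1)=\alpha_i(x_i(t))s_i+\sum_jw_{ij}x_j(t)+\sum_{k:(i,k)\in\mathcal B}g_{ik}(|x_i(t)-y_k|)\,y_k,\tag{2}$$
where
$$c_i=1-\sum_jw_{ij},\qquad \alpha_i(z)=c_i-\sum_{k:(i,k)\in\mathcal B}g_{ik}(|z-y_k|).$$

***Assumption 1.*** Each $g_{ik}$ is nonnegative, nonincreasing and Lipschitz on $[0,1]$, and each $\alpha_i$ is nonnegative there.

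The weights in [1] are strictly decreasing, with values in $(0,1)$. Remark 3 shows that our hardness results also hold under that requirement.

Write (2) as $x(t+1)=T(x(t))$, where
$$T(x)=Wx+h(x),\qquad h_i(z)=c_is_i+\sum_{k:(i,k)\in\mathcal B}g_{ik}(|z-y_k|)(y_k-s_i).\tag{3}$$
Here $h$ acts entrywise. Assumption 1 gives $0\le h_i\le c_i$, so $T$ maps $[0,1]^n$ to itself. Let $L\ge1$ be an integer Lipschitz bound for all $h_i$, and put $R(x)=T(x)-x$.

An *$\varepsilon$-equilibrium* is a point $x\in[0,1]^n$ with $\|R(x)\|\le\varepsilon$. An *equilibrium* has $R(x)=0$.

The problem **EQUILIBRIUM** asks for an $\varepsilon$-equilibrium, given a network satisfying Assumption 1, the bound $L$, and $\varepsilon\in(0,1)$. Each weight function is supplied by a deterministic program that evaluates it at a rational point to $b$ bits. Its running time is bounded by a fixed polynomial in $b$ and the lengths of the program and argument.

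***Definition 1 (Strength).*** The strength of the bias is the least $\kappa\ge0$ such that
$$h_i(z')-h_i(z)\le\kappa c_i(z'-z)\qquad\text{for all }i\text{ and }0\le z\le z'\le1.$$

Thus, when an individual's opinion rises by $\delta$, her weighted average of innate opinion and news rises by at most $\kappa\delta$.

***Definition 2 (Staircase Network).*** A *staircase* is a function
$$\psi(z)=e+\lambda\sum_{j=0}^{J-1}\operatorname{clip}\left(\frac{z-z_0-jp}{\omega};0,1\right),\qquad\lambda\ge0,\quad0<\omega\le p,\tag{4}$$
specified by $(e,\lambda,J,z_0,p,\omega)$. A *$\kappa$-staircase network* satisfies Assumption 1 and the following conditions:

1) there is one agency, with opinion $1$, and all innate opinions are $0$;
2) each individual listens to at most two individuals;
3) each weight function has the form $g_i(z)=c_i\psi_i(1-z)$ for a staircase $\psi_i$;
4) the strength is at most $\kappa$.

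A staircase can be evaluated exactly in polynomial time by division with remainder.

***Lemma 2.*** There are a least equilibrium $\underline x$ and a greatest equilibrium $\overline x$. If every $y_k$ belongs to $\{0,1\}$, then (2) converges to the same point from every initial state if and only if $\underline x=\overline x$.

*Proof:* The map
$$S(x)=x+\frac{R(x)}{L+1}=\frac{Lx+T(x)}{L+1}\tag{5}$$
is monotone and preserves the cube. Its fixed points are the equilibria, so Lemma 1 gives the first claim.

If all $y_k\in\{0,1\}$, each $h_i$ is nondecreasing and $T$ itself is monotone. By continuity, its trajectories from $0$ and $\mathbf1$ converge to $\underline x$ and $\overline x$. Every other trajectory lies between these two. □

## 3 EQUILIBRIUM COMPUTATION

The proofs in this section apply to every map $T(x)=Wx+h(x)$ with $W\ge0$ and Lipschitz functions $h_i:[0,1]\to[0,c_i]$.

### 3.1 Piecewise-Linear Weight Functions

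Suppose that the $h_i$ are piecewise linear, with $P$ explicitly listed pieces in total. Such a list is readily obtained from lists for the $g_{ik}$. For the linear weights of [1], we have $P\le n+|\mathcal B|$.

**Algorithm 1:** Least Equilibrium

Start from $x=0$ and repeat the following steps while $R(x)\ne0$.

1. Let $\sigma_i$ be the right slope of $h_i$ at $x_i$. Let $\bar\xi_i>0$ be the distance to the right end of that piece. If $x_i=1$, use $\sigma_i=0$ and $\bar\xi_i=1$.
2. Let $\mathcal I$ be the smallest set that contains $\{i:R_i(x)>0\}$ and contains $i$ whenever $w_{ij}>0$ for some $j\in\mathcal I$.
3. With $K=W+\operatorname{diag}(\sigma)-I$, find a vertex maximizing $\mathbf1^\top\xi$ subject to
$$0\le\xi\le\bar\xi,\qquad \xi_i=0\ \ (i\notin\mathcal I),\qquad R(x)+K\xi\ge0.\tag{6}$$
4. Replace $x$ by $x+\xi$.

***Theorem 1.*** For explicitly listed piecewise-linear weights of any strength, Algorithm 1 returns $\underline x$ after at most $P+1$ iterations. Both $\underline x$ and $\overline x$ can be computed exactly, and uniqueness can be decided, in polynomial time.

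*Proof:* We maintain $x\le\underline x$ and $R(x)\ge0$. Both hold initially. Put
$$\eta=\underline x-x,\qquad G=I+\frac{K}{L+1}\ge0,\qquad b=\frac{R(x)}{L+1}.$$
Monotonicity of (5) gives
$$0\le\zeta\le\min\{\eta,\bar\xi\}\quad\Longrightarrow\quad G\zeta+b\le\eta.\tag{7}$$

We claim that every $\xi$ satisfying (6) has $\xi\le\eta$. Let $\theta\in[0,1]$ be maximal with $\theta\xi\le\eta$, and suppose $\theta<1$. Choose $0<\delta\le1-\theta$ so small that
$$\zeta^{(m)}=\theta\xi+\delta\sum_{j=0}^{m-1}G^jb\le\bar\xi\qquad(0\le m\le n).$$
Since $G\xi+b\ge\xi$, we have $G\zeta^{(m)}+b\ge\zeta^{(m+1)}$. Induction using (7) gives $\zeta^{(n)}\le\eta$. But $\sum_{j<n}G^jb$ is positive on $\mathcal I$, which contains the support of $\xi$. This contradicts the maximality of $\theta$.

The claim and (6) show that the invariants persist.

If $\xi_i=\bar\xi_i$ for some $i$, that coordinate reaches the right end of a piece. Coordinates never decrease or exceed $1$, so this happens in at most $P$ iterations.

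Suppose instead that $\xi_i<\bar\xi_i$ for every $i$. The new residual vanishes outside $\mathcal I$. If it were positive at some $i\in\mathcal I$, a small increase of $\xi_i$ would remain feasible, because the off-diagonal entries of $K$ are nonnegative. This contradicts optimality. Hence the new point is an equilibrium, and it must equal $\underline x$.

The constraint matrices depend only on input coefficients, and the right-hand sides are affine in $x$. By Cramer's rule, each iteration multiplies a common denominator of $x$ by an integer whose length is polynomial in the original input length. All the linear programs therefore have polynomial size.

To compute $\mathbf1-\overline x$, apply the algorithm with $h_i(z)$ replaced by $c_i-h_i(1-z)$. □

***Remark 1.*** Interpolating general $h_i$ on a grid of spacing proportional to $\varepsilon/L$ now solves EQUILIBRIUM in time polynomial in the input size and $L/\varepsilon$. The remaining question is when this dependence can be made logarithmic.

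### 3.2 Nonlinear Weight Functions

***Theorem 2.*** EQUILIBRIUM is solvable in polynomial time for networks of strength at most one.

*Proof:* It suffices to find a $3\varepsilon$-equilibrium. Choose the least integer $b$ with $(L+2)2^{-b}\le\varepsilon$, and put
$$\widetilde W=(1-\varepsilon)W,\qquad\tilde c_i=(1-\varepsilon)c_i+\varepsilon.$$
At multiples of $2^{-b}$, define $\tilde h_i$ by evaluating $(1-\varepsilon)h_i+\varepsilon/2$ with error at most $\varepsilon2^{-b}/4$. Interpolate linearly between these points. The grid values are computed only when needed.

The function $\tilde h_i$ takes values in $[0,\tilde c_i]$, and
$$E_i(z)=\tilde c_iz-\tilde h_i(z)$$
is strictly increasing. The map $\widetilde Wx+\tilde h(x)$ differs from $T$ by at most $2\varepsilon$. Fix one of its fixed points $x^*$. Every point of the cube within $2^{-b}$ of $x^*$ is a $3\varepsilon$-equilibrium.

Suppose that we know $z$ with $\|z-x^*\|\le2^{-j}$, where $0\le j<b$. Let $Q_i$ consist of $0$, $1$, and the multiples of $2^{-j-1}$ in $[0,1]$ within $2^{1-j}$ of $z_i$. It has at most eleven points. Interpolate $\tilde h_i$ on $Q_i$, and let $E_i^Q$ be the corresponding interpolant of $E_i$. Theorem 1 computes a fixed point $x$ of this coarser system. We claim that $\|x-x^*\|\le2^{-j-1}$.

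Let $i$ maximize $x_i-x_i^*$. The two fixed-point equations give
$$E_i^Q(x_i)=\sum_m\tilde w_{im}(x_m-x_i)\le\sum_m\tilde w_{im}(x_m^*-x_i^*)=E_i(x_i^*).$$
If $x_i-x_i^*>2^{-j-1}$, there is $q\in Q_i$ with $x_i^*\le q<x_i$. Then
$$E_i(x_i^*)\le E_i(q)=E_i^Q(q)<E_i^Q(x_i),$$
a contradiction. The opposite deviation is treated symmetrically.

Starting from $z=0$, we therefore reach the required accuracy in $b$ rounds. □

## 4 EQUILIBRIUM POINT UNDER STRONG BIAS

We first express a sparse monotone map through rounding equations. We then implement each equation by a short chain of individuals.

### 4.1 From Monotone Maps to Rounding Systems

Call one equation of the form (1) a *gate*. After clearing denominators, a gate can take the floor or ceiling of any rational affine function of one or two integer variables with positive coefficients. When we do not specify its clipping interval, we use $[0,M_0]$. Here $M_0$ has polynomial length and exceeds all values occurring for the stated input ranges.

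A *module* is a collection of gates with some additional variables designated as inputs. It may contain cycles. It *computes* a function if, for each permitted input, it has exactly one solution and a designated output variable takes the function's value.

***Example 1.*** For $a,z\in\{0,\dots,N\}$, the gate
$$I_a(z)=\left\lceil z+\frac{a-z}{N+1}\right\rceil$$
equals $z+[z<a]$. The equation
$$z=I_b\circ I_b\circ I_a\circ I_a\bigl(\max\{z-1,0\}\bigr)$$
has the unique solution $z=\max\{a,b\}$. Indeed, the right side exceeds $z$ below that value, equals $z$ at it, and is $z-1$ above it. Thus rounded averages with feedback can compute a maximum.

Gates cannot negate a variable. However, $\tau\mapsto\tau+p(\tau)$ is nondecreasing on the integers for every Boolean function $p$. This allows arbitrary Boolean computations to be carried on top of a counter $\tau$.

***Lemma 3.*** Suppose that a Boolean circuit computes $p:\{0,\dots,H\}\to\{0,1\}$ from binary digits. An acyclic module computing $\tau+p(\tau)$ can be constructed in polynomial time.

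*Proof:* Represent a bit $\beta$ by $\tau+\beta$. The digit of $\tau$ with place value $m=2^j$ is
$$\beta_j=\left\lfloor\frac{\tau+m}{2m}\right\rfloor-\left\lfloor\frac{\tau}{2m}\right\rfloor.$$
This digit and its negation are represented by
$$\tau+\beta_j=\left\lceil\tau-\frac{\tau}{2m}\right\rceil+\left\lfloor\frac{\tau+m}{2m}\right\rfloor,$$
$$\tau+1-\beta_j=\left\lceil\tau+1-\frac{\tau+m}{2m}\right\rceil+\left\lfloor\frac{\tau}{2m}\right\rfloor.$$
Inside each floor and ceiling, the total coefficient of $\tau$ is positive.

Move all negations in the circuit to its inputs, at most doubling its size. For represented bits $u,v$, the gate $\lfloor(u+v)/2\rfloor$ represents AND and $\lceil(u+v)/2\rceil$ represents OR. □

The next lemma is the central step. It lets the predicate depend on further variables, provided that this dependence is monotone.

***Lemma 4.*** Let $p_\tau(a)\in\{0,1\}$ be defined for $\tau\in\{0,\dots,H\}$ and $a\in\{0,\dots,N\}^D$. Suppose that it is nondecreasing in $a$ for each $\tau$ and is computed by a Boolean circuit $C$. A module computing
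$$(\tau,a)\longmapsto\tau+p_\tau(a)$$
can be constructed in time $2^D\operatorname{poly}(|C|,D,\log(H+2),\log(N+2))$.

*Proof:* We use induction on $D$. Lemma 3 covers $D=0$.

For $D\ge1$, write $a=(a',a_D)$ and define
$$\nu_\tau(a')=\#\{j\in\{0,\dots,N\}:p_\tau(a',j)=1\}.$$
Monotonicity gives
$$p_\tau(a)=[\,\nu_\tau(a')+a_D\ge N+1\,].\tag{8}$$
For $1\le\theta\le N+1$, it also gives
$$[\,\nu_\tau(a')\ge\theta\,]=p_\tau(a',N+1-\theta).\tag{9}$$
For other integers $\theta$, the left side is a known constant.

Put $B=2N+2$ and $Z=B(H+1)-1$. We will construct a loop in a variable $z\in\{0,\dots,Z\}$ whose unique solution is
$$z=B\tau+\nu_\tau(a').\tag{10}$$
The gate $\lfloor(z+a_D+N+1)/B\rfloor$ then equals $\tau+p_\tau(a)$, by (8).

Write $z=B\sigma+\rho$ with $0\le\rho<B$, and call $\sigma$ the *block* of $z$. Define
$$U(z)=z+[\,\nu_\sigma(a')\ge\rho+1\,],\qquad V(z)=z-1+[\,\nu_\sigma(a')\ge\rho\,].$$
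Both predicates are monotone in the $D-1$ variables $a'$. By (9), each has a circuit consisting of one copy of $C$ and elementary arithmetic. The induction hypothesis, with counter $z$, therefore supplies modules for $U$ and $V$.

Since $0\le\nu_\sigma\le N+1<B$, both maps preserve blocks. Their composition satisfies
$$V(U(z))=z+\operatorname{sgn}(\nu_\sigma(a')-\rho).\tag{11}$$

Two further gates move $z$ toward block $\tau$:
$$I_+(z)=\left\lceil z+\frac{B\tau-z}{Z+1}\right\rceil=z+[z<B\tau],$$
$$I_-(z)=\left\lfloor z+\frac{B\tau+B-1-z}{Z+1}\right\rfloor=z-[z>B\tau+B-1].$$
Their coefficients of $z$ and $\tau$ are positive. Close the loop by imposing
$$z=I_-\circ I_-\circ I_+\circ I_+\circ V\circ U(z),\tag{12}$$
with the last gate clipped to $[0,Z]$. Any solution has $z$ in this range, and $z$ and the inputs then determine all other variables uniquely.

Let $z'=V(U(z))$. It lies in the same block as $z$, and $|z'-z|\le1$. There are three cases.

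- If $\sigma<\tau$, the right side of (12) is $\min\{z'+2,B\tau\}>z$.
- If $\sigma>\tau$, it is $\max\{z'-2,B\tau+B-1\}<z$.
- If $\sigma=\tau$, it is $z'$. By (11), this equals $z$ exactly when $\rho=\nu_\tau(a')$.

Thus (10) is the unique solution.

Each recursive step uses two smaller modules and a constant number of extra gates. It adds $O(\log(N+2))$ bits to the counter and a polynomial amount of arithmetic to each predicate circuit. The recursion has $2^D$ leaves, which proves the time bound. □

***Lemma 5.*** An instance $f$ of SPARSE TARSKI can be transformed in polynomial time into a rounding system whose solutions project bijectively onto the fixed points of $f$.

*Proof:* Introduce variables $a_1,\dots,a_d$. For each $i$, apply Lemma 4 to the predicates $[f_i(a)>\tau]$ and $[f_i(a)\ge\tau]$, with $H=N$. Connect the resulting modules to impose
$$z_i=a_i+[f_i(a)>a_i],\qquad a_i=z_i-1+[f_i(a)\ge z_i],$$
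where the gate defining $a_i$ is clipped to $[0,N]$.

Given $a$, all auxiliary variables are determined uniquely. The right side of the second equation equals $a_i+\operatorname{sgn}(f_i(a)-a_i)$. Hence the equations hold exactly when $f(a)=a$. □

### 4.2 From Rounding Systems to Cyber-Social Networks

A continuous version of rounding is steep, whereas the permitted strength may barely exceed one. The following construction spreads each gate over a chain.

***Lemma 6.*** Fix a rational $\kappa>1$. Let $u=F(u)$ be a rounding system, and let the integer $M\ge2$ bound all $l_i'$ and all row sums of $A$. In time polynomial in the size of the system and $\log M$, one can construct a $\kappa$-staircase network, an output individual $o_i$ for each variable, and $\varepsilon>0$, with the following properties.

1) From any $\varepsilon$-equilibrium one can compute, in polynomial time, integer vectors satisfying
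$$F(v)\le v\le v'\le F(v').\tag{13}$$
2) Each solution $v$ gives a locally exponentially stable equilibrium $x^v$, with $|Mx^v_{o_i}-v_i|\le1/(12M)$.
3) The network has a unique equilibrium if and only if the rounding system has a unique solution.

*Proof:* Put $r=1-1/\kappa$. Choose the least integer $\ell\ge2$ with $r^\ell\le1/(12M^2)$, and set
$$\eta=\frac1{6M},\qquad\varepsilon=\frac{r^\ell}{36\ell M^3}.$$

*Construction.* Write $F_i(u)=\phi_i((Au)_i)$. Extend $\phi_i$ from the integers to $\mathbb R$ by making it constant within distance $1/3$ of each integer and linear in the remaining gaps. The extension is a $3$-Lipschitz staircase.

Let $A_i=\sum_jA_{ij}$, and define
$$\Phi_i(\theta)=\frac{\phi_i(MA_i\theta)}M,\qquad\Phi_{i,m}(\theta)=r^m\theta+(1-r^m)\Phi_i(\theta)\quad(0\le m\le\ell).$$
Each $\Phi_{i,m}$ is an increasing bijection of $\mathbb R$, with slopes between $r^m$ and $3M$. For $m\ge1$,
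$$\Phi_{i,m}=r\Phi_{i,m-1}+(1-r)\Phi_i.\tag{14}$$

For $1\le m\le\ell$, put
$$\psi_{i,m}=\Phi_i\circ\Phi_{i,m}^{-1}.$$
This function takes values in $[0,1]$ and has slopes between $0$ and $1/(1-r^m)\le\kappa$. It is again a staircase. Indeed, if $\Phi_i$ has the parameters in (4), then $\psi_{i,m}$ has the same $e,\lambda,J$, while $z_0,p,\omega$ become
$$r^mz_0+(1-r^m)e,\qquad r^mp+(1-r^m)\lambda,\qquad r^m\omega+(1-r^m)\lambda.$$

Create individuals $(i,1),\dots,(i,\ell)$, and let $o_i=(i,\ell)$. Write
$$x_{i,0}=\frac1{A_i}\sum_jA_{ij}x_{o_j}.$$
This is an abbreviation for an average of at most two opinions. Give individual $(i,m)$ the social term $rx_{i,m-1}$ and the weight function $(1-r)\psi_{i,m}(1-z)$. With innate opinion $0$ and agency opinion $1$, her update is
$$T_{i,m}(x)=rx_{i,m-1}+(1-r)\psi_{i,m}(x_{i,m}).\tag{15}$$
This defines a $\kappa$-staircase network. Since $\ell=O(\log M)$, its description has polynomial length.

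*Property 1.* Let $x$ be an $\varepsilon$-equilibrium, and put $\theta_{i,m}=\Phi_{i,m}^{-1}(x_{i,m})$. Equations (14) and (15) give
$$R_{i,m}(x)=r\bigl(\Phi_{i,m-1}(\theta_{i,m-1})-\Phi_{i,m-1}(\theta_{i,m})\bigr).$$
Hence $|\theta_{i,m}-\theta_{i,m-1}|\le\varepsilon r^{-m}$. Since $\theta_{i,0}=x_{i,0}$, summing gives
$$|\theta_{i,m}-x_{i,0}|\le\frac1{36M^3}.\tag{16}$$

Set $u_i=Mx_{o_i}$, so that $MA_ix_{i,0}=(Au)_i$. On $[0,1]$, the functions $\Phi_{i,\ell}$ and $\Phi_i$ differ by at most $r^\ell$. Therefore
$$|u_i-\phi_i((Au)_i)|\le M\left(\frac{3M}{36M^3}+r^\ell\right)\le\eta.\tag{17}$$

Take
$$v=\lfloor u+\eta\mathbf1\rfloor,\qquad v'=\lceil u-\eta\mathbf1\rceil.$$
We have $v\le v'$ because $2\eta<1$. Also, $(Av)_i\le(Au)_i+1/6$. Flatness near integers, monotonicity and (17) give
$$F_i(v)=\phi_i((Av)_i-1/6)\le\phi_i((Au)_i)\le u_i+\eta.$$
Since $F_i(v)$ is an integer, $F_i(v)\le v_i$. Symmetrically, $F_i(v')\ge v_i'$.

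*Property 2.* Given a solution $v$, let $x^v$ solve the linear equations
$$x_{i,m}=rx_{i,m-1}+(1-r)v_i/M.\tag{18}$$
Their right sides define a contraction of the cube, so $x^v$ exists and is unique. It satisfies
$$x^v_{i,m}=r^mx^v_{i,0}+(1-r^m)v_i/M.$$
Thus $|Mx^v_{o_i}-v_i|\le Mr^\ell\le1/(12M)$, and $MA_ix^v_{i,0}$ lies within $1/12$ of $(Av)_i$.

It follows that $\Phi_i=v_i/M$ within distance $1/(4M^2)$ of $x^v_{i,0}$. Consequently $x^v_{i,m}=\Phi_{i,m}(x^v_{i,0})$, and
$$\psi_{i,m}(z)=v_i/M\qquad\text{whenever }|z-x^v_{i,m}|\le\frac{r^\ell}{4M^2}.\tag{19}$$
Hence $x^v$ is an equilibrium. Near it, $T$ is affine with linear part $W$, and $\|W\|=r<1$. This proves stability.

*Property 3.* Distinct solutions give distinct equilibria by Property 2.

Conversely, suppose that $v^*$ is the only solution, and take any $\varepsilon$-equilibrium. The vectors in (13) lie in the clipping box. Lemma 1 gives $v^*\le v\le v'\le v^*$, so $\|u-v^*\|\le\eta$. Together with (16), this yields
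$$|MA_i\theta_{i,m}-(Av^*)_i|\le\frac16+\frac1{36M}<\frac13.$$
Therefore
$$\psi_{i,m}(x_{i,m})=v_i^*/M\qquad\text{for all }i,m.\tag{20}$$
In particular, every exact equilibrium solves (18) with $v=v^*$. There is only one such point. □

### 4.3 The Equivalence

***Theorem 3.*** For every fixed rational $\kappa>1$, the following problems are equivalent under polynomial-time Turing reductions:

a) EQUILIBRIUM, with no bound on the strength;

b) EQUILIBRIUM on $\kappa$-staircase networks;

c) ROUNDING;

d) SPARSE TARSKI;

e) SPARSE TARSKI with $D=2$.

*Proof:* Problem (b) is a special case of (a), and (e) is a special case of (d). Lemma 5 reduces (d) to (c). Two reductions remain.

*From (c) to (b).* Maintain a nonempty integer box $[l,l']$ that $F$ maps into itself, starting with the original clipping box. Replace the clipping intervals by those of the current box. The modified map takes values in this box and agrees with $F$ on it.

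Apply Lemma 6 to the modified system and request an $\varepsilon$-equilibrium. The resulting vectors $v,v'$ lie in the current box, so they satisfy (13) for the original map $F$.

If $v=v'$, we have a solution. Otherwise, $[l,v]$ and $[v',l']$ are disjoint nonempty boxes, each mapped into itself by $F$. Continue in the one with fewer points. Each call either finishes or at least halves the number of points, so polynomially many calls suffice.

*From (a) to (e).* Let $N=\lceil(L+4)/\varepsilon\rceil$. The evaluation programs give polynomial-size circuits for integers $H_i(m)$ such that
$$|H_i(m)-Nh_i(m/N)|\le1\qquad(0\le m\le N).$$
The function $m\mapsto H_i(m)+(L+2)m$ is nondecreasing. Hence
$$f_i(a)=\operatorname{clip}\left(\left\lfloor\frac{(Wa)_i+H_i(a_i)+(L+2)a_i}{L+3}\right\rfloor;0,N\right)\tag{21}$$
defines a monotone map.

Let $a$ be a fixed point, and put $x=a/N$. The fraction in (21) equals
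$$a_i+\frac{NR_i(x)+e_i}{L+3},\qquad|e_i|\le1.$$
If $a_i<N$, this is less than $a_i+1$, so $NR_i(x)<L+4$. If $a_i>0$, it is at least $a_i$, so $NR_i(x)\ge-1$. At the endpoints, $R_i(x)\le0$ when $x_i=1$ and $R_i(x)\ge0$ when $x_i=0$. Thus $\|R(x)\|\le\varepsilon$.

To obtain $D=2$, let $Q$ be a common denominator of $W$. Let every coordinate range over $\{0,\dots,QN\}$, reading an original coordinate $a_j$ as $\min\{a_j,N\}$. Add partial-sum coordinates with update rules
$$z_{i,j}\leftarrow\min\{QN,\ z_{i,j-1}+Qw_{ij}a_j\},\qquad z_{i,0}=0.$$
Replace $(Wa)_i$ in (21) by $z_{i,n}/Q$. The enlarged map is monotone, and each coordinate reads at most two coordinates. At a fixed point all partial sums are exact, so the preceding estimate applies. □

***Remark 2.*** The reduction of simple stochastic games in [7] discretizes their discounted optimality equations. With two successors per vertex, it gives an instance of (e). A polynomial-time algorithm for (b) would therefore solve these games in polynomial time. By taking $D=d$ in Lemma 4, it would also solve the unrestricted Tarski problem, given by circuits, in time $2^{O(d)}$ times a polynomial in the input length.

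***Remark 3 (Strictly Decreasing Weights).*** In Lemma 6, replace each $\psi(z)$ by
$$(1-\zeta)\psi(z)+\zeta(1+z)/3,\qquad\zeta=\varepsilon/2.$$
The weight functions are then strictly decreasing with values in $(0,1)$, and the strength remains at most $\kappa$. The update map changes by at most $\zeta$. Thus every $\varepsilon/2$-equilibrium of the new network is an $\varepsilon$-equilibrium of the old one, and Property 1 carries over.

For a solution $v$, freeze the original staircases at the values $v_i/M$. The new update becomes an affine contraction whose fixed point lies within $\zeta$ of $x^v$. By (19), that point is an equilibrium of the new network. If $v$ is the only solution, (20) shows that it is the only equilibrium. Theorem 3 and both corollaries below therefore also hold for these perturbed staircases.

## 5 CONVERGENCE ANALYSIS

Call a network *globally convergent* if (2) has the same limit from every initial state. For explicitly listed piecewise-linear weights and agencies with opinions in $\{0,1\}$, Lemma 2 and Theorem 1 decide this property in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no such test exists for staircases given in binary.

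***Corollary 1.*** For every fixed rational $\kappa>1$, deciding whether a $\kappa$-staircase network is globally convergent is coNP-hard.

*Proof:* We use the one-dimensional encoding of satisfiability from [7]. Given a formula on $m$ variables, let $N=2^m$. Set $f(a)=a$ if $a=N$ or if the binary digits of $a<N$ satisfy the formula. Otherwise set $f(a)=a+1$.

This map is monotone, and it has a unique fixed point exactly when the formula is unsatisfiable. Apply Lemmas 5, 6 and 2. □

The residual tolerance in Theorem 3 is exponentially small. When accuracy is measured by distance to the true equilibrium, hardness already appears at constant accuracy.

***Corollary 2.*** Fix a rational $\kappa>1$. Deciding the winner of a mean-payoff game reduces in polynomial time to estimating one individual's limiting opinion within $1/3$ in a $\kappa$-staircase network that is guaranteed to be globally convergent.

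*Proof:* Consider a game with $d$ vertices, each owned by Max or Min, and integer edge payoffs $e_{ij}$. Max wins if the value at vertex $1$ is nonnegative.

After inserting auxiliary vertices and zero-payoff edges, we may assume that each vertex has one or two successors. Replacing each payoff by $(d+1)e_{ij}+1$ makes every nonnegative simple cycle positive and keeps every negative one negative. By positional determinacy [17], the winner has a positional strategy under which all simple cycles reachable from vertex $1$ have that player's preferred sign.

Let $U$ bound the absolute payoffs, put $N=2dU+2$, and define
$$f_i(a)=\operatorname*{opt}_{j:\,i\to j}\operatorname{clip}(a_j+e_{ij};0,N),$$
where opt is the maximum or minimum according to the owner of $i$. This is a monotone map with $D=2$.

We first show that its fixed point is unique. Let $a\le a'$ be the least and greatest fixed points, and suppose that $\Delta=\|a'-a\|>0$. At a vertex $i$ attaining $\Delta$, choose a successor $j$ that is optimal for $a'$ if Max owns $i$, and optimal for $a$ otherwise. Then
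$$\Delta\le\operatorname{clip}(a_j'+e_{ij};0,N)-\operatorname{clip}(a_j+e_{ij};0,N)\le a_j'-a_j\le\Delta.$$
Equality forces $j$ to attain $\Delta$ and gives $a_i=a_j+e_{ij}$. Following such successors produces a simple cycle of total payoff zero, a contradiction.

Suppose now that Max wins. Let Max follow a winning positional strategy, and let Min use fixed successors attaining the minima at $a$. Along the resulting play,
$$a_i\ge\min\{N,a_j+e_{ij}\}.$$
The play enters a positive cycle. Some vertex of that cycle has value $N$, since otherwise summing these inequalities gives a contradiction. That vertex is reached in fewer than $d$ steps, so $a_1\ge N-dU>N/2$. Symmetrically, if Min wins, then $a_1\le dU<N/2$.

Apply Lemma 5 and choose $M$ as in Lemma 6. Append the gates
$$b=\operatorname{clip}(a_1-N/2;0,1),\qquad u_0=\operatorname{clip}(Mb;0,M).$$
The same $M$ remains valid, and the rounding system still has a unique solution. By Lemmas 6 and 2, the resulting network is globally convergent. The output individual for $u_0$ has a limiting opinion within $1/48$ of $1$ if Max wins, and within $1/48$ of $0$ otherwise. An estimate within $1/3$ distinguishes these cases. □

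## 6 CONCLUSION

Equilibria of the confirmation-bias model can be computed exactly in polynomial time for explicitly listed piecewise-linear weights. For efficiently evaluable Lipschitz weights of strength at most one, they can be computed to exponentially small residual in polynomial time. Under any fixed strength bound above one, the latter task is equivalent to the sparse Tarski problem, already with one agency and staircase weights given in binary. A general polynomial-time algorithm for the nonlinear model of [1] therefore exists exactly when one exists for sparse Tarski fixed points.

The reduction is exponential in the number of coordinates read by each component of the monotone map. Whether the unrestricted Tarski problem reduces in polynomial time is left open. So is the complexity when the trust matrix is symmetric, or when the weights are polynomials of fixed degree and arbitrary strength.

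## REFERENCES

[1] Y. Mao, S. Bolouki, and E. Akyol, "Spread of information with confirmation bias in cyber-social networks," arXiv:1803.06377, 2018.

[2] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *Journal of Mathematical Sociology*, vol. 15, 1990.

[3] Y. Mao, E. Akyol, and N. Hovakimyan, "Impact of confirmation bias on competitive information spread in social networks," arXiv:1908.09812.

[4] Y. Mao and E. Akyol, "On inference of network topology and confirmation bias in cyber-social networks," arXiv:1908.09472.

[5] M. H. Abedinzadeh and E. Akyol, "Multidimensional opinion dynamics with confirmation bias: A multi-layer framework," arXiv:2603.21081, 2026.

[6] A. Tarski, "A lattice-theoretical fixpoint theorem and its applications," *Pacific Journal of Mathematics*, vol. 5, 1955.

[7] K. Etessami, C. Papadimitriou, A. Rubinstein, and M. Yannakakis, "Tarski's theorem, supermodular games, and the complexity of equilibria," in *Proc. ITCS*, 2020.

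[8] A. Condon, "The complexity of stochastic games," *Information and Computation*, vol. 96, 1992.

[9] P. Hrubeš and P. Pudlák, "A note on monotone real circuits," *Information Processing Letters*, vol. 131, 2018.

[10] S. J. Berkowitz, "On some relationships between monotone and non-monotone circuit complexity," technical report, University of Toronto, 1982.

[11] F. Eisenbrand and T. Rothvoß, "Static-priority real-time scheduling: Response time computation is NP-hard," in *Proc. RTSS*, 2008.

[12] B. Gärtner, S. Haslebacher, and H. P. Hoang, "A subexponential algorithm for ARRIVAL," in *Proc. ICALP*, 2021.

[13] J. Katzenelson, "An algorithm for solving nonlinear resistor networks," *Bell System Technical Journal*, vol. 44, 1965.

[14] L. Eisenberg and T. H. Noe, "Systemic risk in financial systems," *Management Science*, vol. 47, 2001.

[15] L. Besting, M. Hoefer, and L. Huth, "Computing Tarski fixed points in financial networks," in *Proc. STACS*, 2026.

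[16] D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *Journal of the ACM*, vol. 37, 1990.

[17] A. Ehrenfeucht and J. Mycielski, "Positional strategies for mean payoff games," *International Journal of Game Theory*, vol. 8, 1979.
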